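# ON NARROW NEURAL NETS AND SMALL WEIGHTS

Claude

*Autonomous unpublished manuscript*

## Abstract

A theorem of Goldmann, Håstad and Razborov removes large weights from a threshold circuit at the price of one more layer, and for exact computation by two-layer circuits this price is unavoidable. We ask whether it must also be paid for approximation on random inputs.

We prove that, on Gaussian inputs, every two-layer ReLU or threshold net with $s$ hidden nodes, *arbitrary* weights and a linear output of unit norm is $\delta$-close in $L^1$ to a *two-layer* net whose size and weights are $\exp(O(\log^2(s/\delta)))$, independent of the dimension. For noise-stable concepts, the activation functions may be arbitrary too. On the boolean hypercube, we remove arbitrarily large output weights at quasi-polynomial cost and without an extra layer, provided the hidden weights are polynomial and the output has a margin on most inputs. We also learn depth-2 majority circuits from queries in quasi-polynomial time, with a depth-2 majority circuit as the hypothesis. All of this follows from an inverse theorem: up to a quasi-polynomial loss, a four-query test determines how well a function correlates with halfspaces.

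## 1 Introduction

A two-layer neural net can be small in two senses: it can have few hidden nodes, or it can have small weights. Quantitative universal approximation theorems show that the second kind of smallness implies the first. By the sampling argument of Maurey and Barron (1993), a net of total output weight $a$ is $\delta$-close to a net with $a^2/\delta^2$ nodes. The reverse implication is much less clear. A narrow net may combine nearly dependent nodes with enormous coefficients that almost cancel, and rounding or sampling then destroys the function.

Deshpande & Karmalkar (2017) ask when a robust concept has a two-layer net that is small in both senses, and whether such a net can be learnt. Their efficient results concern a single, very noise-stable halfspace. They control its weights by the theorem of Goldmann et al. (1992), which spends an additional layer.

For one halfspace under the uniform distribution, that layer can be saved at quasi-polynomial cost (Servedio, 2007; De et al., 2014). For exact computation by two-layer circuits it cannot be saved, even when the hidden weights are already small (Goldmann et al., 1992). We study approximation when the concept is itself given by a two-layer net.

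## 2 Our Results

Throughout, $\log$ is to base 2, $\operatorname{sgn}(0)=1$, and $0<\epsilon,\delta\le 1/2$. The hypercube $\{-1,1\}^n$, with $n\ge2$, carries the uniform distribution.

A *small gate* on the hypercube is a function $\operatorname{sgn}(w\cdot x-b)$ with integer $b$ and integer weights $|w_j|\le 2\lceil\sqrt n\rceil$. A *$K$-small net* is a function
$$G=\frac a\ell\,(h_1+\dots+h_\ell),\qquad 0<a\le K,\quad \ell\le K,$$
where the $h_j$ are small gates. Thus $\operatorname{sgn}G$ is an unweighted majority of small gates. In Gaussian space, each $h_j$ is instead a constant $\pm1$ or a gate with $\|w\|_2=1$ and $|b|\le K$.

Draw independent uniform $x,y\in\{-1,1\}^n$, and exchange their entries on a uniformly random set of coordinates to obtain $x',y'$. The *swap value* of $\phi$ is
$$X(\phi)=\mathbb E\,\phi(x)\phi(y)\phi(x')\phi(y').$$
Noise-stability does not force constant correlation with a halfspace (Mossel & Neeman, 2016). Our first theorem says that, on a quasi-polynomial scale, the swap value characterizes such correlation.

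**Theorem 1.** *For every $\phi:\{-1,1\}^n\to[-1,1]$,*
$$\frac{X(\phi)^{\log n}}{200\,n}\ \le\ \max_{h\text{ small gate}}\mathbb E\,\phi h\ \le\ \max_{h\text{ halfspace}}\mathbb E\,\phi h\ \le\ (2n+3)\,X(\phi)^{1/4}.$$
*The exponent $\log n$ cannot be replaced by $o(\log n)$.*

We use this to remove large output weights without adding a layer. In the next two theorems, biases and output weights are absorbed into the functions $\sigma_j$, so they are unrestricted.

**Theorem 2.** *Let $N(x)=\sum_{j=1}^s\sigma_j(w_j\cdot x)$ on $\{-1,1\}^n$, where the $\sigma_j:\mathbb Z\to\mathbb R$ are arbitrary and the $w_j$ have integer entries of magnitude at most $W\ge1$. Normalize $\|N\|_2=1$, and put $r=s(2nW+1)$ and $f=\operatorname{sgn}N$.*

*(a) There is an $(r/\delta)^{O(\log n)}$-small net $G$ with $\|N-G\|_1\le\delta$.*

*(b) If $\Pr(|N|<\gamma)\le\alpha$ for some $0<\gamma\le1$, then $f$ disagrees with a majority of $(r/\gamma\delta)^{O(\log n)}$ small gates on at most an $\alpha+\delta$ fraction of inputs.*

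*(c) With no margin assumption, some small gate $h$ has $\mathbb E fh\ge r^{-O(\log n)}$.*

The margin in (b) is relative to the norm of the *output*, which may be exponentially smaller than the output weights. For instance, a boolean function that equals a linear combination of majority gates has $\gamma=1$ and $\alpha=0$, whatever the coefficients.

On Gaussian inputs we can leave both layers unrestricted and obtain bounds independent of $n$. Write $\mathrm{NS}_\epsilon(f)=\frac12\mathbb E|f(x)-f(y)|$, where $x,y$ are $(1-2\epsilon)$-correlated standard Gaussian vectors. For boolean-valued $f$, this is the usual noise-sensitivity.

**Theorem 3.** *Let $N(x)=\sum_{j=1}^s\sigma_j(w_j\cdot x)$ on Gaussian $\mathbb R^n$, with arbitrary real $w_j$, square-integrable summands, and $\|N\|_2\le1$.*

*(a) There is an $\exp(O(\log^2(s/\epsilon\delta)))$-small net $G$ such that every integrable $f$ satisfies*
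$$\|f-G\|_1\le\|f-N\|_1+2\,\mathrm{NS}_\epsilon(f)+\delta.$$

*(b) If the hidden nodes are ReLU or threshold nodes, there is an $\exp(O(\log^2(s/\delta)))$-small net $G$ with $\|N-G\|_1\le\delta$.*

This is a converse to the Maurey–Barron theorem: a robust concept that has a narrow two-layer net also has one with small weights. Replacing each gate of $G$ by a ramp of width $\delta/a$ gives the same conclusion with ReLU nodes.

Finally, the small circuits can be learnt from oracle access. We count real arithmetic operations, and treat eigendecomposition and sampling from standard distributions as polynomial-time primitives.

**Theorem 4.** *Given the parameters below and membership queries to $f:\{-1,1\}^n\to\{-1,1\}$, an algorithm outputs a majority of small gates that, with probability $0.99$, has the following guarantee.*

*(a) If $f$ is a depth-2 threshold circuit with arbitrary real hidden weights, whose output weights and threshold are integers of total magnitude at most $s$, the error is at most $\delta$. The time is $(ns/\delta)^{O(\log n)}$.*

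*(b) If $f$ is as in Theorem 2(b), the error is at most $2\alpha+\delta$. The time is $(r/\gamma\delta)^{O(\log n)}$.*

### 2.1 Obstacles to improvements

We do not show that *every* depth-2 threshold circuit on the hypercube is close to a depth-2 majority circuit. Theorem 2 needs bounded hidden weights, and part (b) needs a margin. We do not know whether the margin can be dropped.

Dropping the bound on hidden weights, even in part (c), would settle a long-standing problem. Inner product modulo 2 has exponentially small correlation with every small gate (Hajnal et al., 1993), so it would then require unrestricted depth-2 threshold circuits of superpolynomial size. See Kane & Williams (2016) and Chen (2018) for that problem.

Our bounds are quasi-polynomial. The loss is necessary in Theorem 1, but we do not know whether it is necessary in Theorems 2–4.

Here is an outline of the proofs. However its inputs are split into two groups, a narrow net becomes a matrix of low rank, and rank is blind to the size of the coefficients. Any function correlated with the net therefore has a large swap value. Our main lemma deduces correlation with a product function. It embeds the swap value in a family with one complex parameter, equal to the squared Euclidean norm on the unit circle and controlled by product functions on a small circle. We round the product function to a gate, and use duality or boosting to assemble the net.

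## 3 Related Work

The closest results on weights increase the depth. Goldmann et al. (1992) pass from depth $d$ to $d+1$ for threshold circuits. Vardi & Shamir (2020) approximate depth-$d$ ReLU nets with arbitrary weights by nets of depth $3d+3$ with polynomial weights, under mild assumptions. We know of no earlier depth-preserving bound for two-layer nets that is subexponential in the width.

Splitting the inputs in two is the classical route to lower bounds for depth-2 circuits (Hajnal et al., 1993; Forster et al., 2001). The upper bound in Theorem 1 is an instance of it. The new direction is the converse, which recovers a single gate from information about two-way splits.

The swap value is the acceptance probability of the quantum product test, analyzed by Harrow & Montanaro (2013) and Soleimanifar & Wright (2022) when that probability is a large constant. Its fourth root is the swap norm of Bhangale et al. (2024), whose inverse theorem is the closest predecessor of our Lemma 7. Their bounds are independent of $n$ but deteriorate at least exponentially in $1/X$. We need $X=1/\mathrm{poly}(n)$. The adaptive process in our proof was suggested by stochastic control formulas for Gaussian integrals (Borell, 2000).

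With membership queries, Jackson (1997) learns majorities of parities, and Gopalan et al. (2012) learn functions of $s$ halfspaces in time exponential in $s$. Our Lemma 10 adapts tensor-train truncation (Oseledets, 2011), used for agnostic quantum learning by Bakshi et al. (2025), with query estimates in the style of Kushilevitz & Mansour (1993). The final boosting loop follows Trevisan et al. (2009) and De et al. (2014).

## 4 Preliminaries

We view a tensor $A\in(\mathbb C^D)^{\otimes n}$ as a multilinear form $A(v_1,\dots,v_n)$. Its Euclidean norm is $\|A\|_2$, and $\|A\|_{\rm inj}$ is the maximum of $|A(v_1,\dots,v_n)|$ over complex unit vectors. For $S\subseteq[n]$, the *flattening* $A_S$ is $A$ written as a matrix whose rows are indexed by the coordinates in $S$. Note that $\|A\|_{\rm inj}\le\|A_S\|_{\rm op}$.

**Definition 1.** *With $S$ a uniformly random subset of $[n]$ and $\|\cdot\|_{\rm tr}$ the trace norm, let*
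$$X(A)=\mathbb E_S\operatorname{tr}\big((A_SA_S^*)^2\big),\qquad \|A\|_*=\max_S\|A_S\|_{\rm tr}.$$

We identify a function $\phi$ on the hypercube with the tensor of entries $2^{-n/2}\phi(x)$, so $D=2$. This preserves inner products, and the two definitions of $X$ agree. For unit vectors $v_j$, we have $\phi(v_1,\dots,v_n)=\mathbb E\,\phi g$, where $g(x)=\prod_j\sqrt2\,v_j(x_j)$ is a *product function* with $\|g\|_2=1$.

**Lemma 1.** *If $z_1,\dots,z_n$ are independent standard complex Gaussian vectors, then $X(A)=2^{-n}\,\mathbb E|A(z_1,\dots,z_n)|^4$. In particular, $X^{1/4}$ is a norm.*

*Proof.* For one Gaussian vector, $\mathbb E\,z(a)z(b)\overline{z(c)z(d)}=\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}$. Apply this in each of the $n$ factors. Choosing the second term exactly on $S$ contributes $\operatorname{tr}((A_SA_S^*)^2)$. □

**Lemma 2.** *(i) $|\langle A,B\rangle|\le X(A)^{1/4}\|B\|_*$. (ii) If every flattening of $B$ has rank at most $r$, then $\|B\|_*\le\sqrt r\,\|B\|_2$. (iii) Every halfspace $h$ on the hypercube has $\|h\|_*\le2n+3$.*

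*Proof.* Some $S$ has $\|A_S\|_{\rm op}^4\le X(A)$, and $|\langle A,B\rangle|\le\|A_S\|_{\rm op}\|B_S\|_{\rm tr}$. This gives (i). Part (ii) is Cauchy–Schwarz on the singular values.

For (iii), write $h=1-2\cdot\mathbf 1[p(x_S)<q(x_{S^c})]$. Replacing values by their ranks, assume that $p,q$ are $(n+1)$-bit integers. Split the event $p<q$ according to the first bit where they differ. Each of these $n+1$ events is a union of rectangles, one for each common prefix, with disjoint row sets and disjoint column sets. If these sets have measures $p_j$ and $q_j$, the trace norm is $\sum_j\sqrt{p_jq_j}\le1$. □

The next lemma combines duality with Maurey's sampling argument.

**Lemma 3.** *Let $H$ be a family of $\pm1$-valued functions on a probability space, closed under negation, and let $\|T\|_1\le1$. Suppose that whenever $|\phi|\le1$ and $\mathbb E\,\phi T\ge\delta$, some $h\in H$ has $\mathbb E\,\phi h\ge\kappa$. Put $a=1/\kappa$ and $\ell=\lceil a^2/\delta^2\rceil$. Then $\|T-\frac a\ell\sum_{j\le\ell} h_j\|_1\le3\delta$ for some $h_j\in H$.*

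*Proof.* By Hahn–Banach, the $L^1$ distance from $T$ to $a\cdot\mathrm{conv}(H)$ is
$$\sup_{|\phi|\le1}\Big(\mathbb E\,\phi T-a\sup_{h\in H}\mathbb E\,\phi h\Big)\le\delta.$$
Take a point of this set within $2\delta$ of $T$, and sample $\ell$ independent terms from its convex combination. The expected additional error is at most $a/\sqrt\ell\le\delta$. □

We also use three known results.

**Lemma 4** (Hadamard's three circles theorem). *Let $\Phi$ be a polynomial in $\zeta\in\mathbb C$ with values in a Hilbert space, and let $M(t)=\max_{|\zeta|=t}\|\Phi(\zeta)\|$. Then $M(t^\theta)\le M(t)^\theta M(1)^{1-\theta}$ for $0<t<1$ and $0<\theta\le1$.*

**Lemma 5** (Forster, 2002). *If a real $p\times q$ matrix has rank at most $r$ and no zero entry, its sign matrix has operator norm at least $\sqrt{pq}/r$.*

**Lemma 6** (Banach, 1938). *If $A$ is a symmetric tensor, then $\|A\|_{\rm inj}=|A(v,\dots,v)|$ for some complex unit vector $v$.*

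## 5 Proof of Theorem 1

The following is the main lemma of the paper.

**Lemma 7.** *Let $A\in(\mathbb C^D)^{\otimes n}$ with $0<\|A\|_2\le1$, and let $m\ge\max\{2,n(D-1)\}$. Then*
$$\|A\|_{\rm inj}^2\ge X(A)^{\log m}/e.$$
*Moreover, the procedure in the proof produces random unit vectors with*
$$\mathbb E|A(v_1,\dots,v_n)|^2\ge \frac{X(A)^{\log m}}{e(n+1)}.$$

*Proof.* Under scaling of $A$, the left sides have degree 2 and the right sides have degree $4\log m>2$. So we may assume $\|A\|_2=1$.

*An adaptive process.* We generate $z_1,\dots,z_n\in\mathbb C^D$ in order. Given $z_1,\dots,z_{j-1}$, set
$$q_j(z)=\frac{\|A(z_1,\dots,z_{j-1},z,\cdot\,)\|_2^2}{\|A(z_1,\dots,z_{j-1},\cdot\,)\|_2^2}.$$
This Hermitian form is positive semidefinite with trace one. Hence $q_j(z)=\sum_k\lambda_k|\langle e_k,z\rangle|^2$ for an orthonormal basis $(e_k)$ and a probability vector $(\lambda_k)$.

Choose $k$ with probability $\lambda_k$, and let $P_j$ be the orthogonal projection onto $e_k$. Draw $z_j$ with density $|\langle e_k,z\rangle|^2$ relative to the standard complex Gaussian measure. Averaged over $k$, its density is $q_j$, so the next denominator is almost surely nonzero. The product of the $q_j$ telescopes. Thus $(z_1,\dots,z_n)$ has density $|A(z_1,\dots,z_n)|^2$.

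*A complex parameter.* For $\zeta\in\mathbb C$, define
$$u_j(\zeta)=\tfrac1{\sqrt2}P_jz_j+\zeta\,(I-P_j)z_j,\qquad \Phi(\zeta)=A(u_1(\zeta),\dots,u_n(\zeta)),$$
and let $F(\zeta)=\mathbb E|\Phi(\zeta)|^2$. The process does not depend on $\zeta$, so $\Phi$ is a polynomial of degree at most $n$ with values in $L^2$.

Condition on the earlier steps and on $P_j$. Then $P_jz_j$ and $(I-P_j)z_j$ are independent and centered, with covariances $2P_j$ and $I-P_j$. Therefore
$$\mathbb E\big[u_j(\zeta)u_j(\zeta)^*\mid\text{earlier steps},P_j\big]=P_j+|\zeta|^2(I-P_j).\tag{1}$$
We evaluate $F$ in three places.

First, $u_j(1/\sqrt2)=z_j/\sqrt2$. The density of $(z_1,\dots,z_n)$ and Lemma 1 give
$$F(1/\sqrt2)=X(A).\tag{2}$$

Second, if $|\zeta|=1$, the right side of (1) is $I$. So $\|A(u_1,\dots,u_j,\cdot\,)\|_2^2$ is a martingale in $j$, and
$$F(\zeta)=1\qquad(|\zeta|=1).\tag{3}$$

Third, if $|\zeta|^2=1/m$, the trace of (1) is the constant $c=1+(D-1)/m\le1+1/n$. Define a *tilted process* by multiplying the conditional density of each $z_j$ by $\|u_j(\zeta)\|_2^2/c$. These are again probability densities. Writing $\widetilde{\mathbb E}$ for the new expectation and $v_j=u_j(\zeta)/\|u_j(\zeta)\|_2$, we get
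$$F(\zeta)=c^n\,\widetilde{\mathbb E}|A(v_1,\dots,v_n)|^2\le e\,\widetilde{\mathbb E}|A(v_1,\dots,v_n)|^2\le e\,\|A\|_{\rm inj}^2.\tag{4}$$

*Three circles.* Apply Lemma 4 with $t=m^{-1/2}$ and $\theta=1/\log m$, so that $t^\theta=1/\sqrt2$. By (2) and (3),
$$\max_{|\zeta|=t}F(\zeta)\ge X(A)^{\log m}.$$
Together with (4), this proves the first claim.

For the second, write $\Phi(\zeta)=\sum_{k=0}^n\zeta^k\Phi_k$. The mean of $F$ on $|\zeta|=t$ is $\sum_kt^{2k}\|\Phi_k\|^2$. By Cauchy–Schwarz, it is at least $1/(n+1)$ times the maximum. So it suffices to choose $\zeta$ uniformly on this circle and run the tilted process. □

Product functions can be very unbalanced in modulus. Against a bounded function, they can be replaced by plane waves.

**Lemma 8.** *Fix any probability measure on $\mathbb R^n$. Let $g(x)=c\,e^{\lambda\cdot x+\mathrm i\omega\cdot x}$, with $c\in\mathbb C$ and $\lambda,\omega\in\mathbb R^n$, satisfy $\|g\|_2=1$. If $|\phi|\le1$ and $|\mathbb E\,\phi g|\ge\eta$, then for a standard Cauchy variable $t$,*
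$$\mathbb E_t\big|\mathbb E_x\,\phi(x)e^{\mathrm i(\omega+t\lambda)\cdot x}\big|\ge\eta^2/4.$$

*Proof.* Put $M=2/\eta$ and $L(x)=\ln(|g(x)|/M)$, an affine function with gradient $\lambda$. Replace the modulus $Me^{L}$ of $g$ by $Me^{-|L|}$. This changes $g$ in $L^1$ by at most $\mathbb E[|g|;\,|g|>M]\le1/M=\eta/2$. The new function therefore has correlation at least $\eta/2$ with $\phi$ in absolute value. Now use $e^{-|L|}=\mathbb E_t\,e^{\mathrm itL}$. □

**Lemma 9.** *Given $\eta$ and a nowhere-zero product function $g$ on the hypercube with $\|g\|_2=1$, we can efficiently sample a small gate $h$ such that $\mathbb E_h|\mathbb E\,\phi h|\ge\eta^2/(64n)$ whenever $|\phi|\le1$ and $|\mathbb E\,\phi g|\ge\eta$.*

*Proof.* Each factor of $g$ is the exponential of a complex affine function of $x_j$. Lemma 8 thus gives a random frequency $\xi=\omega+t\lambda$.

Let $Q=4\lceil\sqrt n\rceil$. The number $e^{\mathrm i\xi_j}$ is a nonnegative combination of two adjacent $Q$th roots of unity, with total coefficient $m_j\le1/\cos(\pi/Q)$. Hence there is a random integer $w_j\in[-Q/2,Q/2]$ with
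$$e^{\mathrm i\xi_jx_j}=m_j\,\mathbb E_{w_j}e^{2\pi\mathrm iw_jx_j/Q}.$$
This holds for $x_j=1$ by construction and for $x_j=-1$ by conjugation. Choose the $w_j$ independently. Since $\prod_jm_j\le(1-\pi^2/32)^{-1}\le2$, the function $e^{2\pi\mathrm i\,w\cdot x/Q}$ has expected absolute correlation at least $\eta^2/8$ with $\phi$.

The integer $w\cdot x$ lies in an interval of length $nQ$. Successive values of $e^{2\pi\mathrm ik/Q}$ differ by at most $2\pi/Q$. Telescoping, and using $\mathbf 1[k\ge b]=(1+\operatorname{sgn}(k-b))/2$, expresses this function as a combination of gates $\operatorname{sgn}(w\cdot x-b)$, including the constant gate. The absolute coefficients sum to at most $1+2\pi n\le8n$. Sample a gate proportionally to them. □

*Proof.* (Proof of Theorem 1) Lemma 7 with $D=2$ and $m=n$ gives $\|\phi\|_{\rm inj}^2\ge X(\phi)^{\log n}/e$. Nowhere-zero product functions are dense among product functions, and small gates form a finite family closed under negation. So Lemma 9 gives the lower bound, as $64e<200$. The upper bound follows from Lemma 2(i) and (iii).

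For the last assertion, let $L=\binom n5$ and $p(x)=L^{-1/2}\sum_{|T|=5}g_T\prod_{j\in T}x_j$, with independent standard Gaussian coefficients. Put $\phi=\sin p$.

For a fixed halfspace $h$, the quantity $\mathbb E_x\phi h$ is odd in $(g_T)$. By Parseval, its gradient has norm at most $L^{-1/2}$. Gaussian concentration and a union bound over the $2^{O(n^2)}$ halfspaces show that, with probability $1-o(1)$, all these correlations are $O(n^{-3/2})$.

On the other hand, $\mathbb E_x\,p\phi$ has mean $e^{-1/2}$ and second moment at most 1. So it exceeds $0.3$ with constant probability, while $\|p\|_2\le2$ with probability $1-o(1)$. In that event, $\phi$ has constant Fourier weight at level 5. Applying $\phi_S$ to the constant unit vector gives
$$X(\phi)\ge\mathbb E_S\big\|\mathbb E[\phi\mid x_S]\big\|_2^4\ge\Big(\sum_T2^{-|T|}\hat\phi(T)^2\Big)^2=\Omega(1).$$
An exponent $o(\log n)$ would force a correlation of $n^{-1-o(1)}$, a contradiction. □

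## 6 Proof of Theorem 2

The only property of $N$ that we use is the rank of its flattenings.

*Proof.* (Proof of Theorem 2) The part of $w_j\cdot x$ coming from the coordinates in $S$ takes at most $2nW+1$ values. So the flattening of $\sigma_j(w_j\cdot x)$ has at most that many distinct rows, and every flattening of $N$ has rank at most $r$.

(a) If $|\phi|\le1$ and $\mathbb E\,\phi N\ge\delta$, then Lemma 2 gives $X(\phi)\ge\delta^4/r^2$. By Theorem 1, some small gate has correlation at least $(\delta^4/r^2)^{\log n}/(200n)$ with $\phi$. Apply Lemma 3 and rescale $\delta$.

(b) Take $G$ from (a) with $\|N-G\|_1\le\gamma\delta$. The signs of $N$ and $G$ can differ only where $|N|<\gamma$ or $|N-G|\ge\gamma$. These events have probability at most $\alpha$ and $\delta$, respectively.

(c) Adding a small positive constant to $\sigma_1$ removes the zeros of $N$ without changing $f$. Lemma 5 then gives $\|f_S\|_{\rm op}\ge1/r$ for every $S$. Hence $X(f)\ge r^{-4}$, and Theorem 1 applies. □

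## 7 Proof of Theorem 3

In Gaussian space, each Hermite component of a hidden node is a tensor of rank at most one, whatever its weights.

Let $H_d$ be the degree-$d$ Hermite polynomial of unit norm. We use the standard isometry between the $d$th Hermite component of $L^2(\mathbb R^D)$ and the symmetric tensors of order $d$. It sends $H_d(w\cdot x)$ to $w^{\otimes d}$ for unit $w$. Write $\phi_d$ for the tensor of $\phi$ in degree $d$. The generating function of the Hermite polynomials gives
$$\mathbb E\,\phi(x)e^{z\cdot x-z\cdot z/2}=\sum_{d\ge0}\frac{\phi_d(z,\dots,z)}{\sqrt{d!}}\qquad(z\in\mathbb C^D),\tag{5}$$
where the dot product is bilinear.

*Proof.* (Proof of Theorem 3) (a) Let $U$ be the noise operator with correlation $1-2\epsilon$. Put $k=\lceil\ln(1/\delta)/\epsilon\rceil$, and let $T$ be the part of $UN$ of degree at most $k$. Then $\|T\|_2\le1$ and $\|UN-T\|_2\le\delta$. Since $U$ contracts $L^1$,
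$$\|f-T\|_1\le2\,\mathrm{NS}_\epsilon(f)+\|f-N\|_1+\delta.$$
It remains to approximate $T$. We work in the span of the $w_j$, of dimension $D\le s$. Each $T_d$ is a linear combination of the $s$ tensors $w_j^{\otimes d}$.

Suppose $|\phi|\le1$ and $\mathbb E\,\phi T\ge\delta$. Some $d\le k$ has $\langle\phi_d,T_d\rangle\ge\delta/(k+1)$. If $d=0$, a constant gate has correlation at least $\delta/(k+1)$ with $\phi$. Otherwise, Lemmas 2, 7 and 6 give a complex unit vector $v$ with
$$|\phi_d(v,\dots,v)|\ge\eta_0:=\frac12\Big(\frac{\delta}{(k+1)\sqrt s}\Big)^{2\log(2ks)}.$$

The function $g_z(x)=e^{z\cdot x-z\cdot z/2-\|z\|_2^2/2}$ has unit $L^2$ norm. Apply Cauchy's coefficient estimate to (5) on the circle $z=\zeta v$, $|\zeta|=\sqrt d$. Since $d!\le e\,d^{d+1/2}e^{-d}$, some $z=\lambda+\mathrm i\omega$ on this circle satisfies
$$|\mathbb E\,\phi g_z|\ge\eta_0\sqrt{d^de^{-d}/d!}\ \ge\ \eta:=\eta_0/(2k).$$

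Put $\beta=\eta^2/8$. A Cauchy variable exceeds $1/\beta$ in magnitude with probability at most $\beta$. So Lemma 8 gives a real vector $\xi$ with
$$\|\xi\|_2\le2\sqrt k/\beta,\qquad|\mathbb E\,\phi(x)e^{\mathrm i\xi\cdot x}|\ge\beta.$$

Write $\xi=\|\xi\|_2\,w$ with $w$ a unit vector, and clip $w\cdot x$ to $[-R,R]$, where $R=2/\sqrt\beta$. By Chebyshev's inequality, this changes the correlation by at most $\beta/2$. The resulting function of $w\cdot x$ has total variation $2R\|\xi\|_2$. Integrating its derivative expresses it through constants and gates $\operatorname{sgn}(w\cdot x-b)$ with $|b|\le R$, with total absolute coefficient at most $1+2R\|\xi\|_2$.

One of these gates, or its negation, therefore has correlation at least
$$\frac{\beta}{2(1+2R\|\xi\|_2)}\ge\exp\big(-O(\log^2(s/\epsilon\delta))\big)$$
with $\phi$. Apply Lemma 3 and rescale $\delta$.

(b) We show that $N$ is automatically noise-stable. Let $N'$ be $N$ clipped to $[-1/\delta,1/\delta]$, so that $\|N-N'\|_1\le\delta$. For independent Gaussian vectors $x,y$, consider the closed curve $x_t=x\cos t+y\sin t$.

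Each node switches at most twice along this curve. The curve thus splits into $O(s)$ arcs, on each of which $N(x_t)$ has the form $a+b\cos t+c\sin t$. Consequently, $N'(x_t)$ has $O(s)$ monotone pieces and total variation $O(s/\delta)$. Since $(x_t)$ is stationary, averaging over $t$ gives
$$\mathbb E|N'(x_\theta)-N'(x_0)|=O(s\theta/\delta).$$
Taking $\cos\theta=1-2\epsilon$ yields $\mathrm{NS}_\epsilon(N)\le\delta+O(s\sqrt\epsilon/\delta)$. Apply (a) with $f=N$ and $\epsilon=\delta^4/s^2$, and rescale $\delta$. □

## 8 Proof of Theorem 4

To run the process of Lemma 7, we must compute the forms $q_j$. We first replace the oracle by an explicit function for which this is easy.

**Lemma 10.** *Given queries to $\phi:\{-1,1\}^n\to[-\frac12,\frac12]$ and $0<\tau\le1/4$, we can find*
$$\psi(x)=c^{\mathsf T}M_n(x_n)\cdots M_1(x_1),$$
*with real matrices of dimensions at most $4/\tau$, such that*
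$$\|\psi\|_2\le1,\qquad\|\phi-\psi\|_2\le1,\qquad\|\phi-\psi\|_{\rm inj}\le(n+1)\sqrt\tau.$$
*For failure probability $p$, the time is $\mathrm{poly}(n/\tau)\log(2/p)$.*

*Proof.* We build spaces $V_j$ of functions of $x_1,\dots,x_j$, each with an explicit orthonormal basis. Start with the constants $V_0$. A basis of $V_{j-1}$, together with its multiples by $x_j$, forms an orthonormal family $(b_k)$. Consider the matrix
$$\rho_{kl}=\mathbb E\,\phi(x,y)\phi(x',y)b_k(x)b_l(x'),$$
where $x,x'\in\{-1,1\}^j$ and $y\in\{-1,1\}^{n-j}$ are independent. It is positive semidefinite with trace at most 1. Each entry is the mean of a random variable with second moment at most 1. So medians of sample means give a symmetric estimate $\tilde\rho$ with $\|\tilde\rho-\rho\|_{\rm op}\le\tau/4$.

Let the basis of $V_j$ consist of the eigenvectors of $\tilde\rho$ with eigenvalue at least $\tau/2$. On $V_j$, the form $\rho$ is at least $\tau/4$, so $\dim V_j\le4/\tau$. On the discarded subspace, it is at most $\tau$. The vector of new basis functions is a known matrix $M_j(x_j)$ times the previous one.

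Let $\Pi_j$ project onto $V_j$ tensored with all functions of the remaining variables. The flattening of $(\Pi_{j-1}-\Pi_j)\phi$ at $\{1,\dots,j\}$ has operator norm at most $\sqrt\tau$. Summing over $j$ gives $\|\phi-\Pi_n\phi\|_{\rm inj}\le n\sqrt\tau$. Finally, obtain $c$ by estimating the coefficients of $\Pi_n\phi$ to Euclidean error $\sqrt\tau$. All three bounds follow. □

For such a $\psi$, put
$$\Gamma_n=cc^{\mathsf T},\qquad\Gamma_{j-1}=\mathbb E_{x_j}M_j(x_j)^{\mathsf T}\Gamma_jM_j(x_j),\qquad M_j[z]=\tfrac1{\sqrt2}\sum_{x=\pm1}z(x)M_j(x).$$
Then $\|\psi(z_1,\dots,z_j,\cdot\,)\|_2^2=y^*\Gamma_jy$ with $y=M_j[z_j]\cdots M_1[z_1]$. So the forms $q_j$ are computable in polynomial time.

In the eigenbasis of $q_j$, with the chosen eigenvector first, the tilted density of $z_j=(a,b)$ relative to Gaussian measure is proportional to $|a|^2(|a|^2/2+|b|^2/n)$. This is a mixture of two laws with independent Gamma squared moduli and uniform phases. Hence the procedure of Lemma 7 runs efficiently on $\psi$. Its output almost surely defines a nowhere-zero product function.

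**Lemma 11.** *For $0<\beta\le1/2$, there is an explicit $\kappa=\beta^{O(\log n)}$ with the following property. Given queries to $\phi:\{-1,1\}^n\to[-1,1]$, in time $\mathrm{poly}(1/\kappa)\log(2/p)$ and with probability $1-p$, we either find a small gate with $\mathbb E\,\phi h\ge\kappa$ or correctly report that $X(\phi)<\beta$.*

*Proof.* Set
$$\mu=\frac{(\beta/256)^{\log n}}{e(n+1)},\qquad\kappa=\frac{\mu}{1024\,n}.$$
Apply Lemma 10 to $\phi/2$ with $(n+1)\sqrt\tau=\sqrt\mu/4$. Lemma 7, applied to the error, gives $X(\phi/2-\psi)\le\beta/256$.

Suppose $X(\phi)\ge\beta$. Since $X^{1/4}$ is a norm, $X(\psi)\ge\beta/256$. The procedure of Lemma 7 then gives $v=(v_1,\dots,v_n)$ with $\mathbb E|\psi(v)|^2\ge\mu$. As $|\psi(v)|\le1$, with probability at least $\mu/2$ we have $|\psi(v)|\ge\sqrt\mu/2$, and hence $|\phi(v)|\ge\sqrt\mu/2$.

In that event, Lemma 9 produces a gate of expected absolute correlation at least $4\kappa$. Its absolute correlation is at least $3\kappa$ with probability at least $\kappa$.

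Generate $O(\log(2/p)/\mu\kappa)$ gates in this way, and estimate each correlation to within $\kappa$. Return a gate, negated if necessary, whose estimate has magnitude at least $2\kappa$. If there is none, or if $\psi=0$, report $X(\phi)<\beta$. □

*Proof.* (Proof of Theorem 4) In both cases there is a function $B$ with
$$\|B\|_*\le R,\qquad\mathbb E\,(1-fB)_+\le\alpha.$$
In (a), let $B$ be twice the integer whose sign the output gate takes, plus one. By Lemma 2(iii), we may take $R=O(ns)$ and $\alpha=0$. In (b), take $B=N/\gamma$ and $R=\sqrt r/\gamma$.

Put $\beta=(\delta/2R)^4$, and take $\kappa$ from Lemma 11. Start with $G=0$. In each round, let $g$ be $G$ clipped to $[-1,1]$, and run Lemma 11 on $\phi=(f-g)/2$ with $p=\kappa^2/100$. If it returns $h$, replace $G$ by $G+\kappa h$. Otherwise, output $\operatorname{sgn}G$.

To bound the number of rounds, let $\Psi(t)=t^2/2$ for $|t|\le1$ and $\Psi(t)=|t|-1/2$ otherwise. The potential $\mathbb E[\Psi(G)-fG]$ starts at 0 and is at least $-1/2$. The derivative $\Psi'$ is the clipping function, which is 1-Lipschitz. So an update changes the potential by at most
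$$-\kappa\,\mathbb E(f-g)h+\kappa^2/2\le-\kappa^2.$$
There are therefore at most $1/\kappa^2$ rounds, and all succeed with probability at least $0.99$. The total time is $(R/\delta)^{O(\log n)}$.

At termination, $X(\phi)<\beta$. Using $f-g=f\,|f-g|$, the inequality $1\le fB+(1-fB)_+$, and Lemma 2(i), we obtain
$$\Pr(\operatorname{sgn}G\ne f)\le\mathbb E|f-g|\le2\,\mathbb E\,\phi B+2\alpha\le2R\beta^{1/4}+2\alpha=\delta+2\alpha.\qquad\square$$

## 9 Conclusion and Future Work

For two-layer nets with a linear output on Gaussian inputs, having few nodes and having small weights are equivalent up to quasi-polynomial factors, for ReLU and threshold nodes or for robust concepts. On the hypercube, the same inverse theorem removes large output weights and gives a learning algorithm that keeps the depth at two.

Two questions remain open. The first is whether Theorem 2(b) holds without a margin. The second is whether Theorems 2 and 3 hold with polynomial bounds. By the example in Section 5, a proof of that would have to use more about the net than the swap values of the functions correlated with it.
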